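# The practicable robust counterpart without duality: A short proof of its convex reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The practicable robust counterpart (PRC) of Delage, Gianoli and Sansò describes each term of a decomposable cost as an uncertain convex combination of a nominal and a pessimistic cost function. Their main result rewrites this model as a finite convex program, and its proof uses Fenchel duality, Lagrangian duality and a change of variables. We prove it by adding two inequalities. The equivalence holds for every nonempty set of weights in the unit cube, and convexity of the costs and of the feasible set serves only to make the resulting program convex. We also give an elementary proof of their exactness result, under their four conditions, and of their budgeted reformulation, for budgets between zero and the number of cost terms.

**Key Words:** Robust optimization, decomposable costs, support function, epigraph reformulation, budgeted uncertainty

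## 1 Introduction

A robust optimization model is usually solved by first removing its inner maximization, and the usual tool for this is a duality theorem. For some models that tool is stronger than the task requires. We show that this is the case for the model of Delage, Gianoli and Sansò (2015), hereafter DGS.¹

DGS start from the problem

$$\min_{x\in\mathcal X}\ \max_{\xi\in\mathcal U_\xi}\ \sum_{i=1}^n h_i(x_i,\xi), \tag{1}$$

where $\mathcal X\subseteq\mathbb R^n$ is nonempty and convex, each $h_i(\cdot,\xi):\mathbb R\to\mathbb R$ is convex, and $\mathcal U_\xi$ contains a nominal point $\hat\xi$. They summarize the $i$-th term by two real-valued convex functions,

$$\hat f_i:=h_i(\cdot,\hat\xi)\ \le\ f_i^+:=\max_{\xi\in\mathcal U_\xi}h_i(\cdot,\xi).$$

Since (1) is hard in general, they replace it by

$$\min_{x\in\mathcal X}\ \sup_{\alpha\in\mathcal U_\alpha}\ \sum_{i=1}^n\ \sup_{f_i:\,\mathcal D_i(f_i)\le\alpha_i} f_i(x_i). \tag{2}$$

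Here $\mathcal U_\alpha\subseteq[0,1]^n$, and $\mathcal D_i$, recalled in Section 3, measures how far a function rises from $\hat f_i$ toward $f_i^+$. Their main result (DGS, Proposition 3.2) assumes that $\mathcal U_\alpha$ has a relative interior point. It states that (2) is then equivalent both to

$$\text{(PRC)}\qquad \min_{x\in\mathcal X}\ \sup_{\alpha\in\mathcal U_\alpha}F(x,\alpha),\qquad F(x,\alpha):=\sum_{i=1}^n\Big(\alpha_i f_i^+(x_i)+(1-\alpha_i)\hat f_i(x_i)\Big), \tag{3}$$

and to a convex program with $2n$ auxiliary variables.

This note makes three contributions.

1. We prove the main result without any duality, minimax or separation theorem, for every nonempty $\mathcal U_\alpha\subseteq[0,1]^n$. This is possible because one choice of the auxiliary variables is best for all $\alpha$ at once.
2. We reprove that, under the four conditions of DGS, some polyhedral $\mathcal U_\alpha$ makes (3) return a solution of (1). One elementary separation replaces the Karush–Kuhn–Tucker conditions and the subdifferential formula for a maximum.
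3. We derive the reformulation for a budget $\Gamma\in[0,n]$ from the same inequality as the main result, and show that it fails for $\Gamma>n$.

Section 2 reviews the earlier arguments and the ideas we borrow. Section 3 states the three results and proves the main one, and Section 4 concludes. The other two proofs are in the appendices.

## 2 Related work

Ben-Tal et al. (2012) use Fenchel duality to rewrite a robust constraint that is concave in the uncertain parameter. The proof in DGS builds on their theorem. After passing from (2) to (3), it applies that theorem under a relative interior condition. It then evaluates a partial concave conjugate by Lagrangian duality. This leaves a difference of convex functions in a constraint, which a change of variables removes. We keep the passage from (2) to (3), which is due to DGS, and replace everything after it.

Another route comes from the calculus of saddle functions of Juditsky and Nemirovski (2021), implemented by Schiele et al. (2024). In that calculus, a nonnegatively weighted sum of convex functions is written as an infimum over upper bounds on those functions (Juditsky and Nemirovski 2021, Section 3.4.1, item 4(a)). The infimum is then exchanged with the maximum over a compact convex set of weights by the Sion–Kakutani theorem (their Section 3.2). This scheme can be specialized to (3). Our proof uses the same upper bounds but needs no minimax theorem.

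The idea closest to ours is the classical epigraph rule: inside a nondecreasing function that is being minimized, an expression can be replaced by a variable that bounds it from above. This rule underlies disciplined convex programming (see Grant and Boyd 2008). Step 2 of our proof is an instance of it, written out in full, for the function

$$(p,q)\mapsto\sup_{\alpha\in\mathcal U_\alpha}\sum_i\big((1-\alpha_i)p_i+\alpha_iq_i\big).$$

We claim no novelty for the rule. Our observation is that the program which DGS reach through two dualizations is such an epigraph form, in the coordinates $p=y$ and $q=y+z$. We have not seen this pointed out before.

The two secondary results also use classical devices. The separation argument in Appendix A is the standard one for the theorem of the alternative of Fan et al. (1957). The budgeted set and the threshold used in Appendix B go back to Bertsimas and Sim (2003, 2004). Adelhütte and Liers (2023, Lemmas 3.1 and 3.2) treat nonlinear costs with integer budgets by linear programming duality.

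## 3 A direct analysis of the PRC formulation

For $a\in\mathbb R$, write $f_i^{a}:=af_i^++(1-a)\hat f_i$, so that $F(x,\alpha)=\sum_i f_i^{\alpha_i}(x_i)$.

**Definition 3.1** (DGS, Definition 3.1) *The upper semi-deviation of $f:\mathbb R\to\mathbb R$ for the $i$-th term is*

$$\mathcal D_i(f):=\inf\{a\in\mathbb R\mid f(t)\le f_i^a(t)\ \ \forall t\in\mathbb R\},$$

*with $\inf\emptyset=+\infty$.*²

### 3.1 The convex reformulation

Let $\delta^*(z\,|\,\mathcal U_\alpha):=\sup_{\alpha\in\mathcal U_\alpha}\alpha^Tz$, and consider the program

$$\begin{aligned}
\underset{x\in\mathcal X,\ y,z\in\mathbb R^n}{\text{minimize}}\quad & \sum_i y_i+\delta^*(z\,|\,\mathcal U_\alpha) &&\text{(4a)}\\
\text{subject to}\quad & y_i\ge \hat f_i(x_i),\ \forall i &&\text{(4b)}\\
& y_i+z_i\ge f_i^+(x_i),\ \forall i. &&\text{(4c)}
\end{aligned}$$

**Proposition 3.1** (Main result) *Let $\hat f_i\le f_i^+$ be real-valued functions, and let $\mathcal U_\alpha\subseteq[0,1]^n$ be nonempty. At every $x\in\mathcal X$, the following are equal: the objective of (2), the objective of (3), and the minimum of (4a) over all $(y,z)$ satisfying (4b)–(4c). Hence the three problems have the same optimal value and the same optimal decisions $x$. If $\mathcal X$ and all $\hat f_i,f_i^+$ are convex, then (4) is a convex program.*

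A set with a relative interior point is nonempty, so this statement contains Proposition 3.2 of DGS.³

**Proof of Proposition 3.1:** Fix $x\in\mathcal X$.

**Step 1:** For each $t$, the value $f_i^a(t)$ is continuous and nondecreasing in $a$. Therefore

$$\mathcal D_i(f)\le\alpha_i\iff f\le f_i^a\ \text{ for all }a>\alpha_i\iff f\le f_i^{\alpha_i}.$$

The innermost supremum in (2) is thus $f_i^{\alpha_i}(x_i)$, so (2) and (3) have the same objective.

**Step 2:** Let $(y,z)$ be feasible and let $\alpha\in[0,1]^n$. Multiply (4b) by $1-\alpha_i$ and (4c) by $\alpha_i$, add them, and sum over $i$:

$$\sum_i y_i+\alpha^Tz\ \ge\ F(x,\alpha). \tag{5}$$

The choice $y_i=\hat f_i(x_i)$, $z_i=f_i^+(x_i)-\hat f_i(x_i)$ makes every constraint tight, so it gives equality in (5) for all $\alpha$. Taking the supremum over $\alpha\in\mathcal U_\alpha$ shows that (4a) is at least the objective of (3), with equality at this choice.

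Finally, (4a) is a supremum of linear functions, and the constraints are convex when $\mathcal X$, $\hat f_i$ and $f_i^+$ are. □

### 3.2 Exactness for a suitable uncertainty set

DGS also show that the PRC formulation can recover an optimal solution of (1).

**Proposition 3.2** (DGS, Proposition 3.4) *In the setting of problem (1), assume that:*

1. *$\mathcal X$ and $\mathcal U_\xi$ are compact, and every $h_i$ is bounded above on $\mathcal X\times\mathcal U_\xi$;*
2. *every $h_i(\cdot,\xi)$ is differentiable and strictly convex;*
3. *every $h_i(x_i,\cdot)$ with $x\in\mathcal X$ is upper semicontinuous;*
4. *$\hat f_i'(x_i)\le \partial h_i(x_i,\xi)/\partial x_i\le (f_i^+)'(x_i)$ for all $i$, $x\in\mathcal X$ and $\xi\in\mathcal U_\xi$.*

*Then, for some box $\mathcal U_\alpha=\prod_i[0,\bar\alpha_i]\subseteq[0,1]^n$, problem (3) has a unique optimal solution, and this solution is optimal for (1). The same holds for problem (2).*

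The proof, in Appendix A, compares increments of the costs. By Condition 4, the change in the true cost is bounded above by that of $f_i^+$ when $x_i$ increases, and by that of $\hat f_i$ when $x_i$ decreases. No description of $\mathcal X$ by constraints is used, so no constraint qualification is needed.

### 3.3 The budgeted uncertainty set

Let $\mathcal U_\alpha(\Gamma):=\{\alpha\in[0,1]^n\mid\sum_i\alpha_i\le\Gamma\}$. For this set, a single scalar can replace the vector $z$.

**Corollary 3.1** (cf. DGS, Corollary 3.1) *Let $\hat f_i\le f_i^+$ be real-valued and let $0\le\Gamma\le n$. With $\mathcal U_\alpha=\mathcal U_\alpha(\Gamma)$, problems (2) and (3) are equivalent, in the sense of Proposition 3.1, to*

$$\begin{aligned}
\underset{x\in\mathcal X,\ y\in\mathbb R^n,\ u\in\mathbb R}{\text{minimize}}\quad & \sum_i y_i+\Gamma u &&\text{(6a)}\\
\text{subject to}\quad & y_i\ge \hat f_i(x_i),\ \forall i &&\text{(6b)}\\
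& y_i+u\ge f_i^+(x_i),\ \forall i. &&\text{(6c)}
\end{aligned}$$

The proof is in Appendix B. DGS leave the bound $\Gamma\le n$ implicit, but it is necessary. For $u\le0$, the point $y_i=f_i^+(x_i)-u$ is feasible and has value $\sum_if_i^+(x_i)+(\Gamma-n)u$, which is unbounded below if $\Gamma>n$. The bound excludes no uncertainty set, since $\mathcal U_\alpha(\Gamma)=\mathcal U_\alpha(n)$ for $\Gamma>n$.

## 4 Conclusion

For weights in the unit cube, the reformulation of DGS follows from a convex combination of its own two constraints. Both constraints can be made tight without knowing $\alpha$, so there is no duality gap to rule out, and $\mathcal U_\alpha$ need not be convex or closed. As in DGS, solving (4) in practice still requires a usable representation of the support function of $\mathcal U_\alpha$. Duality remains useful for that separate task.

## Endnotes

1. All numbering and all descriptions of proofs refer to the 2015 report. A journal version appeared as Delage et al. (2018). Its full text was not available to us.
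2. If the $i$-th costs are finite only on an interval that contains every feasible $x_i$, replace $\mathbb R$ by that interval as the domain of the functions in Definition 3.1. The proofs are unchanged.
3. The inclusion $\mathcal U_\alpha\subseteq[0,1]^n$ is a standing assumption in Section 3 of DGS, and it cannot be dropped. For $n=1$, $\hat f_1=0$, $f_1^+=1$ and $\mathcal U_\alpha=\{2\}$, problem (3) has value 2, whereas (4) is unbounded below.

## Appendix A Proof of Proposition 3.2

Let $H(x):=\max_{\xi\in\mathcal U_\xi}\sum_ih_i(x_i,\xi)$. This function is finite on $\mathcal X$, and it is lower semicontinuous as a supremum of continuous functions. It therefore has a minimizer $x^*$ on the compact set $\mathcal X$. Put

$$\Delta(x,\alpha):=F(x,\alpha)-F(x^*,\alpha),$$

which is convex in $x$ and affine in $\alpha$.

**Step 1:** The projection of $\mathcal X$ on the $i$-th axis is an interval. By Condition 4, both $f_i^+-h_i(\cdot,\xi)$ and $h_i(\cdot,\xi)-\hat f_i$ are nondecreasing on it. Given $x\in\mathcal X$, set $v_i=1$ if $x_i\ge x_i^*$ and $v_i=0$ otherwise. Then, for every $\xi$,

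$$h_i(x_i,\xi)\le h_i(x_i^*,\xi)+f_i^{v_i}(x_i)-f_i^{v_i}(x_i^*).$$

Summing over $i$ and maximizing over $\xi$ gives

$$\Delta(x,v)\ \ge\ H(x)-H(x^*)\ \ge\ 0. \tag{7}$$

**Step 2:** Let $V:=\{0,1\}^n$ and

$$C:=\{w\in\mathbb R^V\mid \exists x\in\mathcal X:\ w_v>\Delta(x,v)\ \ \forall v\in V\}.$$

This set is nonempty and convex, and by (7) it does not contain the origin. Hence some unit vector $\lambda$ satisfies $\lambda^Tw\ge0$ for all $w\in C$. Indeed, for finitely many $w\in C$, one can normalize the point of their convex hull nearest the origin. Compactness of the unit sphere then gives one $\lambda$ for all of $C$.

Increasing a coordinate of a point of $C$ keeps it in $C$, so $\lambda\ge0$. Rescale so that $\sum_v\lambda_v=1$, and set $\bar\alpha:=\sum_v\lambda_v v\in[0,1]^n$. For any $x\in\mathcal X$, letting each $w_v$ decrease to $\Delta(x,v)$ gives

$$\Delta(x,\bar\alpha)=\sum_v\lambda_v\Delta(x,v)\ \ge\ 0.$$

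Thus $x^*$ minimizes $F(\cdot,\bar\alpha)$ over $\mathcal X$.

**Step 3:** We finish as DGS do. Since $F$ is nondecreasing in each $\alpha_i$, the objective of (3) for the box $\prod_i[0,\bar\alpha_i]$ is $F(\cdot,\bar\alpha)$.

Each $\hat f_i$ is strictly convex by Condition 2. So is each $f_i^+$ on the projection of $\mathcal X$. To see this, take $s\ne s'$ in that interval and $t=\theta s+(1-\theta)s'$ with $0<\theta<1$. By Conditions 1 and 3, some $\xi$ attains the maximum at $t$, and then

$$f_i^+(t)=h_i(t,\xi)<\theta h_i(s,\xi)+(1-\theta)h_i(s',\xi)\le\theta f_i^+(s)+(1-\theta)f_i^+(s').$$

Hence $F(\cdot,\bar\alpha)$ is strictly convex on $\mathcal X$, and $x^*$ is its only minimizer. Proposition 3.1 transfers this conclusion to (2). □

## Appendix B Proof of Corollary 3.1

Problems (2) and (3) have the same objective by Proposition 3.1. Fix $x\in\mathcal X$. Since $F(x,\cdot)$ is nondecreasing and $\Gamma\le n$, its maximum over $\mathcal U_\alpha(\Gamma)$ is attained at some $\alpha$ with $\sum_i\alpha_i=\Gamma$. Inequality (5), with this $\alpha$ and $z=(u,\dots,u)$, shows that (6a) is at least this maximum for every feasible $(y,u)$.

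For the reverse inequality, order the gaps $d_i:=f_i^+(x_i)-\hat f_i(x_i)$ so that $d_1\ge\dots\ge d_n$, and let $k:=\max\{1,\lceil\Gamma\rceil\}$. Take

$$u=d_k,\qquad y_i=\hat f_i(x_i)+\max\{0,d_i-u\},\qquad 
\alpha_i=\begin{cases}1 & i<k,\\ \Gamma-k+1 & i=k,\\ 0 & i>k.\end{cases}$$

Then $(y,u)$ is feasible, $\alpha\in[0,1]^n$ and $\sum_i\alpha_i=\Gamma$. Constraint (6b) is tight for $i\ge k$, and (6c) is tight for $i\le k$. Every constraint that has positive weight in (5) is therefore tight. It follows that $\sum_iy_i+\Gamma u=F(x,\alpha)$, which is at most the maximum. □
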